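\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[margin=2cm]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ein}{E_{\mathrm{in}}}
\newcommand{\Eout}{E_{\mathrm{out}}}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{A short proof of the max-cut guarantee for heterogeneity in cryo-electron microscopy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cryo-electron microscopy data set often mixes images of several conformations of a molecule, and these have to be separated before reconstruction. Aizenbud and Shkolnisky separate two equally large classes by applying the Goemans-Williamson max-cut algorithm to a graph built from common lines and rotations. Their main theorem states that if the input has errors of size at most $\varepsilon$, then with high probability the output has precision at least $0.87-3.555\varepsilon$.

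In this paper, we give a short, self-contained proof of this theorem. It does not use the approximation ratio of the algorithm, the distribution of distances on the sphere, or a union bound over cuts. It shows, by one application of Markov's inequality, that a single quadratic form is positive. The conclusion is also stronger: for every $\varepsilon<1/6$ and arbitrary imaging directions, the same algorithm classifies all $N$ images correctly with probability $1-O(1/N)$.
\end{abstract}

\section{Introduction}

Cryo-electron microscopy (cryo-EM) recovers the three-dimensional structure of a molecule from two-dimensional projection images taken in unknown directions. When the sample contains more than one conformation, the conformation behind each image is unknown as well. Sorting the images by conformation is called the heterogeneity problem.

The methods proposed for this problem include likelihood maximization~\cite{scheres}, covariance estimation~\cite{katsevich}, semidefinite relaxations of joint alignment and classification~\cite{lederman}, and clustering based on common lines~\cite{herman,shatsky,AS,muller}. Fan, Khoo and Zhao~\cite{fan} prove exact recovery by semidefinite programming in a related model, in which the data are relative rotations rather than common lines.

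The work closest to ours is that of Aizenbud and Shkolnisky~\cite{AS}, whose main result~\cite[Theorem~8]{AS} we reprove. They weight each pair of images by the disagreement between its common line and its two rotations, and cut the resulting graph with the Goemans-Williamson algorithm~\cite{GW}. Their proof, the only one we know of, starts from the theorem that this algorithm attains $0.87$ of the maximum cut. It takes the mean weight between the classes from geometric probability, bounds the weight of the true cut by Chebyshev's inequality, and bounds the weights of all imprecise cuts by Hoeffding's inequality applied to $2^N$ cuts. Two maximizations over the fractions of misclassified images then convert weight into precision.

Our proof differs in three ways. First, we show that the relaxation inside the algorithm already has the true partition as its only solution. The approximation ratio then plays no role, and there are no imprecise cuts to analyze. Second, we replace the distribution of the weights by the inequality $\|u-u'\|\ge 1-\ip{u}{u'}$ for unit vectors, whose random term has mean zero for any imaging directions. Third, the only probabilistic estimate is one fourth moment, which is found by counting pairs of adjacent edges.

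The general tools are known, and we prove each of them in the form needed. The criterion for exactness of the relaxation (Lemma~\ref{lem:exact}) has its roots in the work of Delorme and Poljak~\cite{DP}, and appears in~\cite[Lemma~2.2]{bandeira}; see also~\cite{hong}. Verifying it by separating a deterministic part from a random Laplacian is standard in community detection~\cite{ABBS,ABH,bandeira,HWX}. The tolerance of such relaxations to one-sided changes of the weights was exploited by Feige and Kilian~\cite{FK}, and the use of traces of powers goes back to Wigner~\cite{wigner}. Our contribution is the observation that the theorem of~\cite{AS}, over its whole range of $\varepsilon$, reduces to an easy case of this method.

Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:maxcut} recalls the Goemans-Williamson algorithm and proves the exactness criterion, and Section~\ref{sec:alg} describes the classification algorithm. The theorem is stated and proved in Section~\ref{sec:bounds}, and Section~\ref{sec:conclusion} concludes. The appendix, which is not needed for the theorem, treats approximate solvers.

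\section{Problem formulation}\label{sec:problem}

We are given $N=2M$ images $P_1,\ldots,P_N$. The image $P_i$ is a noisy projection of one of two molecules, rotated by $R_i\in SO(3)$. We write $C(i)\in\{1,2\}$ for the index of this molecule, and set
\[
G_k=\{i \mid C(i)=k\},\qquad k=1,2.
\]
The task is to find the partition $\{G_1,G_2\}$. As in the theorem of~\cite{AS}, we assume that $|G_1|=|G_2|=M$. No assumption is made on the rotations.

By the projection-slice theorem, the Fourier transforms of two clean projections of one molecule agree along a line through the origin, called their common line (see~\cite{SS}). Its directions in $P_i$ and $P_j$ are unit vectors $c_{ij},c_{ji}\in\R^2$. We regard $\R^2$ as the $xy$-plane of $\R^3$. The only property of these vectors that we use is the defining relation
\begin{equation}\label{eq:cl}
R_ic_{ij}=R_jc_{ji}.
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the induced norm of a matrix.

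\section{Partitioning a graph: exactness of the max-cut relaxation}\label{sec:maxcut}

Consider the complete graph on $\{1,\ldots,N\}$ with weights $w_{ij}=w_{ji}\ge0$. A cut is a partition of the vertices into two sets $\tilde G_1,\tilde G_2$, and its weight is $W(\tilde G_1,\tilde G_2)=\sum_{i\in\tilde G_1,\,j\in\tilde G_2}w_{ij}$. To find a heavy cut, the Goemans-Williamson algorithm~\cite{GW} computes, by semidefinite programming, unit vectors $v_1,\ldots,v_N\in\R^N$ that maximize
\[
\Phi(v)=\frac14\sum_{i<j}w_{ij}\|v_i-v_j\|^2 .
\]
It then draws a uniformly random hyperplane through the origin, and assigns each vertex $i$ according to the side on which $v_i$ lies. This rounding may be repeated, keeping the heaviest cut.

Let $\Eout$ be the set of edges between $G_1$ and $G_2$, and let $\Ein$ be the set of all other edges. Each edge is counted once. For $y\in\R^N$, define
\[
Q(y)=\sum_{ij\in\Eout}w_{ij}(y_i-y_j)^2-\sum_{ij\in\Ein}w_{ij}(y_i-y_j)^2 .
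\]

\begin{lemma}\label{lem:exact}
If $Q(y)>0$ for every non-constant $y\in\R^N$, then the Goemans-Williamson algorithm returns $\{G_1,G_2\}$ with probability $1$.
\end{lemma}

\begin{proof}
Put $z_i=v_i$ for $i\in G_1$ and $z_i=-v_i$ for $i\in G_2$. Since these are unit vectors, $\|v_i-v_j\|^2$ equals $4-\|z_i-z_j\|^2$ on $\Eout$, and equals $\|z_i-z_j\|^2$ on $\Ein$. Hence
\begin{equation}\label{eq:gap}
\Phi(v)=W(G_1,G_2)-\frac14\sum_{k=1}^N Q(y^{(k)}),
\end{equation}
where $y^{(k)}\in\R^N$ lists the $k$th coordinates of $z_1,\ldots,z_N$. Thus $\Phi$ is maximal exactly when every $y^{(k)}$ is constant, that is, when $v_i=z$ on $G_1$ and $v_i=-z$ on $G_2$ for one unit vector $z$. A random hyperplane separates $z$ from $-z$ with probability $1$.
\end{proof}

\section{Algorithm description}\label{sec:alg}

The algorithm of~\cite{AS} receives an estimate $\tilde R_i\in SO(3)$ of each rotation. For every pair of images, whether or not they are in the same class, it also receives unit vectors $\tilde c_{ij},\tilde c_{ji}\in\R^2$ as an estimated common line. The weight of a pair measures how far these estimates are from satisfying~\eqref{eq:cl}. Algorithm~\ref{alg:main} is~\cite[Algorithm~1]{AS} for two classes.

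\begin{algorithm}[ht]
\caption{Max-cut classification into two classes~\cite{AS}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} rotations $\tilde R_1,\ldots,\tilde R_N$ and unit vectors $\tilde c_{ij}$, $i\ne j$.
\State $w_{ij}\gets\|\tilde R_i\tilde c_{ij}-\tilde R_j\tilde c_{ji}\|$ for all $i\ne j$.
\State \Return the cut $\{\tilde G_1,\tilde G_2\}$ found by the Goemans-Williamson algorithm for these weights.
\end{algorithmic}
\end{algorithm}

\section{Error bounds}\label{sec:bounds}

We measure the errors of the input and of the output as in~\cite{AS}.

\begin{definition}\label{def:precise}
The distance between unit vectors $c$ and $\tilde c$ is the angle $d(c,\tilde c)=\arccos\ip{c}{\tilde c}$. A partition is $p$-precise if its parts can be numbered so that $|\tilde G_k\cap G_k|\ge p\,|\tilde G_k|$ for $k=1,2$.
\end{definition}

Part (b) of the following theorem is~\cite[Theorem~8]{AS}, with an explicit bound on the probability.

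\begin{theorem}\label{thm:main}
Let $|G_1|=|G_2|=N/2$ and $\varepsilon>0$. Suppose that the input of Algorithm~\ref{alg:main} satisfies the following.
\begin{enumerate}
\item $\|R_i-\tilde R_i\|\le\varepsilon$ for all $i$.
\item $d(c_{ij},\tilde c_{ij})\le\varepsilon$ whenever $i\ne j$ and $C(i)=C(j)$.
\item The vectors $\tilde c_{ij}$ with $C(i)\ne C(j)$ are uniform on the unit circle, and are independent of each other and of $R_1,\ldots,R_N$.
\end{enumerate}
Then:
\begin{enumerate}
\item[(a)] If $\varepsilon<1/6$, the output is exactly $\{G_1,G_2\}$ with probability at least $1-\dfrac{192}{(1-6\varepsilon)^4N}$.
\item[(b)] For every $\varepsilon$, the output is $(0.87-3.555\varepsilon)$-precise with probability at least $1-15552/N$.
\end{enumerate}
\end{theorem}

Assumption~3 spells out the mutual independence that is used in the proof in~\cite{AS}. Subject to Assumptions~1 and~2, the estimated rotations and the estimated common lines within each class may depend on the data in any way. We condition on $R_1,\ldots,R_N$ from now on, and write
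\[
u_{ij}=R_i\tilde c_{ij},\qquad Z_{ij}=\ip{u_{ij}}{u_{ji}} .
\]
For $ij\in\Eout$, the unit vectors $u_{ij}$ and $u_{ji}$ are independent and have mean zero, and different edges involve different vectors. Hence the variables $Z_{ij}$, $ij\in\Eout$, are independent, have mean zero, and lie in $[-1,1]$. This is all that we need from Assumption~3.\footnote{The proof in~\cite{AS} treats the numbers $\|u_{ij}-u_{ji}\|$, $ij\in\Eout$, as i.i.d.\ distances between two uniform points of the sphere, with mean $4/3$. Given the rotations, however, $u_{ij}$ is confined to a great circle, and the mean is $4/\pi$ when the two circles coincide. Our proof is valid in both models, since in the spherical one the variables $Z_{ij}=1-\frac12\|u_{ij}-u_{ji}\|^2$ are again independent with mean zero.}

The proof has three steps:
\begin{enumerate}
\item Bound the weights from above on $\Ein$ and from below on $\Eout$ (Lemma~\ref{lem:weights}).
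\item Show that the contribution of the $Z_{ij}$ to $Q$ is small (Lemma~\ref{lem:norm}).
\item Deduce that $Q$ is positive, and apply Lemma~\ref{lem:exact}.
\end{enumerate}

\begin{lemma}\label{lem:weights}
Under Assumptions 1 and 2, $w_{ij}\le4\varepsilon$ on $\Ein$, and $w_{ij}\ge1-2\varepsilon-Z_{ij}$ on $\Eout$.
\end{lemma}

\begin{proof}
Assumption~1 gives $\|\tilde R_i\tilde c_{ij}-u_{ij}\|\le\varepsilon$ for all $i\ne j$, so
\begin{equation}\label{eq:perturb}
\bigl|\,w_{ij}-\|u_{ij}-u_{ji}\|\,\bigr|\le2\varepsilon .
\end{equation}
On $\Ein$, both $u_{ij}$ and $u_{ji}$ are within $\varepsilon$ of the vector in~\eqref{eq:cl}, by Assumption~2 and because a chord is no longer than its arc. Thus $\|u_{ij}-u_{ji}\|\le2\varepsilon$. On $\Eout$, we have $\|u_{ij}-u_{ji}\|\ge\ip{u_{ij}}{u_{ij}-u_{ji}}=1-Z_{ij}$.
\end{proof}

For an edge $e=ij\in\Eout$, let $b_e\in\R^N$ have the entry $1$ at $i$, the entry $-1$ at $j$, and zeros elsewhere. Define
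\[
L=\sum_{e\in\Eout}Z_e\,b_eb_e^T,\qquad\text{so that}\qquad y^TLy=\sum_{ij\in\Eout}Z_{ij}(y_i-y_j)^2 .
\]

\begin{lemma}\label{lem:norm}
If the $Z_e$ are independent, have mean zero, and lie in $[-1,1]$, then $P(\|L\|\ge t)\le12N^3/t^4$ for all $t>0$.
\end{lemma}

\begin{proof}
Since $L$ is symmetric,
\[
\|L\|^4\le\trace(L^4)=\sum_{e,f,g,h\in\Eout}Z_eZ_fZ_gZ_h\,\ip{b_e}{b_f}\ip{b_f}{b_g}\ip{b_g}{b_h}\ip{b_h}{b_e}.
\]
Every term has absolute value at most $16$. A term in which some edge occurs exactly once has mean zero. The other terms are indexed by $(e,e,f,f)$, $(e,f,e,f)$ or $(e,f,f,e)$, possibly with $e=f$, and they vanish unless $e$ and $f$ share a vertex. There are at most $N^2/4$ choices of $e$, and then at most $N$ choices of $f$. Hence $\E\|L\|^4\le16\cdot3\cdot N^3/4=12N^3$, and Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $y\in\R^N$ be non-constant. Adding a constant to $y$ does not change $Q(y)$, so we may assume that $\sum_iy_i=0$ and $y\neq0$. Put $s=\sum_{i\in G_1}y_i=-\sum_{i\in G_2}y_i$. Expanding the squares gives
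\begin{equation}\label{eq:squares}
\sum_{ij\in\Eout}(y_i-y_j)^2=M\|y\|^2+2s^2,\qquad
\sum_{ij\in\Ein}(y_i-y_j)^2=M\|y\|^2-2s^2 .
\end{equation}
Therefore, by Lemma~\ref{lem:weights},
\begin{equation}\label{eq:key}
Q(y)\ \ge\ (1-2\varepsilon)M\|y\|^2-y^TLy-4\varepsilon M\|y\|^2\ \ge\ \bigl((1-6\varepsilon)M-\|L\|\bigr)\|y\|^2 .
\end{equation}
By Lemma~\ref{lem:norm} with $t=(1-6\varepsilon)M$, the coefficient of $\|y\|^2$ on the right is positive, except with probability at most $192/((1-6\varepsilon)^4N)$. When it is positive, Lemma~\ref{lem:exact} shows that the output is $\{G_1,G_2\}$.

(b) For $\varepsilon\le1/9$, this follows from (a), as $192\cdot3^4=15552$. For $\varepsilon>1/9$, we have $0.87-3.555\varepsilon<1/2$, and every partition is $\frac12$-precise. Indeed, number its parts so that $|\tilde G_1\cap G_1|\ge|\tilde G_1\cap G_2|$. Subtracting both sides from $M$ gives $|\tilde G_2\cap G_1|\le|\tilde G_2\cap G_2|$.
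\end{proof}

The proof of (a) also covers classes of sizes $N_1\le N_2$, since none of the three lemmas uses equality of the sizes. The first sum in~\eqref{eq:squares} is then at least $N_1\|y\|^2$, and the second is at most $N_2\|y\|^2$. Thus, if $\gamma=(1-2\varepsilon)N_1-4\varepsilon N_2$ is positive, the output is exact with probability at least $1-12N^3/\gamma^4$.

\section{Conclusion}\label{sec:conclusion}

We derived the precision bound of Aizenbud and Shkolnisky from the single inequality~\eqref{eq:key}. Whenever that bound exceeds the trivial precision $1/2$, their algorithm in fact misclassifies no image, with high probability. The loss from $1$ to $0.87$ thus comes from the worst-case analysis of max-cut, and not from the algorithm.

We do not claim that the threshold $1/6$ is optimal. Like the original theorem, our result concerns two classes, and assumes that the common lines detected between different classes are pure noise. This assumption is doubtful for very similar conformations, and it would be useful to weaken it.

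\begin{appendices}
\section{Approximate solutions}\label{sec:approx}

In Section~\ref{sec:maxcut} the semidefinite program is solved exactly, as it is in~\cite[Lemma~2]{AS}. In polynomial time it is solved up to a prescribed additive error $\eta$~\cite{GW}, and this does not affect exact recovery. Fix $\varepsilon<1/6$. By Lemma~\ref{lem:norm}, with probability $1-O(1/N)$ the coefficient in~\eqref{eq:key} is at least $\lambda=(1-6\varepsilon)N/4$. Then~\eqref{eq:gap} gives $\sum_i\|z_i-\bar z\|^2\le4\eta/\lambda$, where $\bar z$ is the mean of the $z_i$. Let $z_j$ be the vector closest to $\bar z$. The output is exact unless the hyperplane separates some $z_i$ from $z_j$, and this has probability at most
\[
\sum_i\frac{d(z_i,z_j)}{\pi}\le\sum_i\frac{\|z_i-z_j\|}{2}\le\sum_i\|z_i-\bar z\|\le\sqrt{\frac{4N\eta}{\lambda}}=4\sqrt{\frac{\eta}{1-6\varepsilon}} .
\]
So $\eta=N^{-2}$ keeps the probability of failure at $O(1/N)$.

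The argument in~\cite{AS} uses only the weight of the returned cut, so it is not tied to a particular max-cut solver. This feature is not part of the statement of the theorem, but it too follows from Lemma~\ref{lem:norm}, for arbitrary rotations and with a better constant. As before, only $\varepsilon\le1/9$ needs to be considered.

\begin{proposition}
Under the assumptions of Theorem~\ref{thm:main} with $\varepsilon\le1/9$, with probability $1-O(1/N)$, every cut of weight at least $0.87\,W(G_1,G_2)$ is $(0.87-\varepsilon)$-precise.
\end{proposition}

\begin{proof}
For $e=ij\in\Eout$, put $X_e=\|u_{ij}-u_{ji}\|=\sqrt{2-2Z_e}$. Given $u_{ji}$, the variable $Z_e$ is distributed as $r\cos\theta$, with $r\in[0,1]$ fixed and $\theta$ uniform. The function $r\mapsto\E\sqrt{2-2r\cos\theta}$ is even and concave on $[-1,1]$, so it lies between its values at $1$ and at $0$. Hence $4/\pi\le\E X_e\le\sqrt2$.

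Let $L'$ be defined as $L$, with $(X_e-\E X_e)/2$ in place of $Z_e$. By Lemma~\ref{lem:norm}, with probability $1-O(1/N)$ we have $\|L'\|\le M/1000$. In that case, for every $y\in\{\pm1\}^N$,
\begin{equation}\label{eq:discrepancy}
\Bigl|\sum_{ij\in\Eout,\ y_i\ne y_j}(X_{ij}-\E X_{ij})\Bigr|=\tfrac12\,|y^TL'y|\le\frac{M^2}{1000} .
\end{equation}

Now take a cut of weight at least $0.87\,W(G_1,G_2)$. Put $a=|\tilde G_2\cap G_1|/M$ and $b=|\tilde G_1\cap G_2|/M$, numbering the parts so that $a\le1/2$. The set $B$ of uncut edges of $\Eout$ has size $qM^2$, where $q=a+b-2ab$. The number of cut edges of $\Ein$ is $(a(1-a)+b(1-b))M^2=(q-(a-b)^2)M^2\le qM^2$. So the assumption on the weight gives
\[
0.87\sum_{e\in B}w_e\le0.13\sum_{e\in\Eout\setminus B}w_e+4\varepsilon qM^2 .
\]
The sum in~\eqref{eq:discrepancy} runs over $B$ if $y$ is $-1$ exactly on the misclassified images, and over $\Eout$ if $y$ is $-1$ exactly on $G_2$. Using these two cases and~\eqref{eq:perturb}, we get
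\[
0.87\,(4/\pi-2\varepsilon)\,q\le0.13\,(\sqrt2+2\varepsilon)(1-q)+4\varepsilon q+0.002 .
\]
It follows that
\[
q\le\frac{0.186+0.26\varepsilon}{1.29-5.48\varepsilon}<\frac13,
\qquad
\frac{q}{1+q}\le\frac{0.186+0.26\varepsilon}{1.476-5.22\varepsilon}\le0.13+\varepsilon .
\]
The last inequality holds at $\varepsilon=0$ and at $\varepsilon=1/9$, and hence between them by convexity.

Since $(1-2a)(1-2b)=1-2q>0$, both $a$ and $b$ are less than $1/2$, and so both are at most $q$. Therefore $q(1-a)-b=a(1-q-2b)\ge0$, and the precision of $\tilde G_1$ is
\[
\frac{1-a}{1-a+b}\ge\frac1{1+q}\ge0.87-\varepsilon .
\]
Exchanging $a$ and $b$ gives the same bound for $\tilde G_2$.
\end{proof}
\end{appendices}

\begin{thebibliography}{99}

\bibitem{ABBS} E.~Abbe, A.~S. Bandeira, A.~Bracher, and A.~Singer. Decoding binary node labels from censored edge measurements: phase transition and efficient recovery. arXiv:1404.4749, 2014.

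\bibitem{ABH} E.~Abbe, A.~S. Bandeira, and G.~Hall. Exact recovery in the stochastic block model. arXiv:1405.3267, 2014.

\bibitem{AS} Y.~Aizenbud and Y.~Shkolnisky. A max-cut approach to heterogeneity in cryo-electron microscopy. arXiv:1609.01100, 2016.

\bibitem{bandeira} A.~S. Bandeira. Random Laplacian matrices and convex relaxations. arXiv:1504.03987, 2015.

\bibitem{DP} C.~Delorme and S.~Poljak. Laplacian eigenvalues and the maximum cut problem. \emph{Mathematical Programming}, 62:557--574, 1993.

\bibitem{fan} Y.~Fan, Y.~Khoo, and Z.~Zhao. Joint community detection and rotational synchronization via semidefinite programming. arXiv:2105.06031, 2021.

\bibitem{FK} U.~Feige and J.~Kilian. Heuristics for semirandom graph problems. \emph{Journal of Computer and System Sciences}, 63:639--671, 2001.

\bibitem{GW} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{Journal of the ACM}, 42:1115--1145, 1995.

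\bibitem{HWX} B.~Hajek, Y.~Wu, and J.~Xu. Achieving exact cluster recovery threshold via semidefinite programming. arXiv:1412.6156, 2014.

\bibitem{herman} G.~T. Herman and M.~Kalinowski. Classification of heterogeneous electron microscopic projections into homogeneous subsets. \emph{Ultramicroscopy}, 108:327--338, 2008.

\bibitem{hong} D.~Hong, H.~Lee, and A.~Wei. Optimal solutions and ranks in the max-cut SDP. arXiv:2109.02238, 2021.

\bibitem{katsevich} E.~Katsevich, A.~Katsevich, and A.~Singer. Covariance matrix estimation for the cryo-EM heterogeneity problem. arXiv:1309.1737, 2013.

\bibitem{lederman} R.~R. Lederman and A.~Singer. A representation theory perspective on simultaneous alignment and classification. arXiv:1607.03464, 2016.

\bibitem{muller} T.~Muller, A.~L. Duncan, E.~J. Verbeke, and J.~Kileel. Algebraic constraints and algorithms for common lines in cryo-EM. arXiv:2403.16879, 2024.

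\bibitem{scheres} S.~H.~W. Scheres. RELION: implementation of a Bayesian approach to cryo-EM structure determination. \emph{Journal of Structural Biology}, 180:519--530, 2012.

\bibitem{shatsky} M.~Shatsky, R.~J. Hall, E.~Nogales, J.~Malik, and S.~E. Brenner. Automated multi-model reconstruction from single-particle electron microscopy data. \emph{Journal of Structural Biology}, 170:98--108, 2010.

\bibitem{SS} A.~Singer and Y.~Shkolnisky. Three-dimensional structure determination from common lines in cryo-EM by eigenvectors and semidefinite programming. \emph{SIAM Journal on Imaging Sciences}, 4:543--572, 2011.

\bibitem{wigner} E.~P. Wigner. Characteristic vectors of bordered matrices with infinite dimensions. \emph{Annals of Mathematics}, 62:548--564, 1955.

\end{thebibliography}
\end{document}
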